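# A Short Proof of Asymptotic Normality for Sliced Inverse Regression with Kernel-Imputed Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhu, Wang, and Zhu (2012) stated that the kernel-imputed sliced inverse regression matrix is root-$n$ asymptotically normal when missingness depends only on the response. We give a short, self-contained proof. The estimator is written in terms of smoothing matrices, which reproduce smooth functions faster than root-$n$ and whose transposes turn into inverse probability weights. We keep the original conditions on the kernel order, bandwidth exponent, smoothness, and moments. We also make explicit three requirements that the original statement leaves out: nondegenerate denominators (including a kernel bounded below), smooth pairwise observation probabilities, and negligible effects at the ends of the compact support of the response. Counterexamples show that none of the three can be deleted. The proof also corrects a weight in the published linear expansion.

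*Key words and phrases:* Asymptotic normality, boundary bias, missing at random, nonparametric imputation, sliced inverse regression, smoothing matrix.

## 1. Introduction

A regression of a response $Y$ on many predictors $\mathbf x=(X_1,\ldots,X_p)^{\mathrm T}$ can often be described by a few linear combinations of $\mathbf x$. Finding them is the task of sufficient dimension reduction (Cook (1998)). Sliced inverse regression (SIR, Li (1991)) does so through the matrix $\boldsymbol\Sigma^{-1}\mathbf M$, where $\boldsymbol\Sigma=\mathrm{cov}(\mathbf x)$ and $\mathbf M=\mathrm{cov}\{E(\mathbf x\mid Y)\}$. For complete data, the kernel version of SIR was analyzed by Zhu and Fang (1996).

Several methods accommodate missing predictors. Li and Lu (2008) used augmented inverse probability weighting, and Yang and Wang (2019) used imputation based on dimension reduction. Zhu, Wang, and Zhu (2012), hereafter ZWZ, followed Cheng (1994) and imputed each missing $X_k$ and $X_kX_l$ by kernel regression on $Y$. Their main result, Theorem 1, asserts that the resulting estimator of $\boldsymbol\Sigma^{-1}\mathbf M$ is asymptotically normal.

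The difficulty is that the imputed values are smoothed a second time, so one random ratio sits inside another. ZWZ linearize the ratios and then need six asymptotic expansions, two of them for triple sums, for which they refer to Zhu and Zhu (2007). We know of no other proof of their theorem.

In this paper we treat the two smoothers as matrices. The argument rests on three observations.

1. The matrices have bounded absolute row and column sums. Errors therefore pass through a product of smoothers without growing, and nesting needs no separate analysis.
2. A smoother reproduces a smooth function with average error $o_P(n^{-1/2})$. The function varies by only $O(h)$ over a window of width $h$, so the error has variance of order $h/n$.
3. Given the responses and the missingness indicators, the remaining first-order term is a weighted sum of independent centered residuals. The weights need only be consistent, with no rate.

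When the conditional second moments of $\mathbf x$ are as smooth as the conditional means, these observations are the whole proof, and no $U$-statistic appears. This is the setting of the argument in ZWZ, who treat second moments by analogy with first moments. Their statement does not list this smoothness, however, so we add one variance calculation that removes it away from the ends of the support.

The statement in ZWZ is not true without some further conditions. We list them as Conditions (5)–(7). They concern the denominators, the probability of observing two predictors together, and the ends of the support.

The division of an imputation estimator into a conditional bias and a weighted sum of residuals is taken from the matching literature (Abadie and Imbens (2006)). The closest work to our third observation is Lin and Han (2022). In a study of regression-adjusted treatment effect estimators, they showed that the column sums of a smoothing matrix estimate the propensity odds. Han and Ding (2026) developed a similar view of sieve imputation. Our second observation is akin to the faster than root-$n$ integration rates of Delyon and Portier (2016). What we add is the combination of these ideas for nested smoothers with signed kernels and no bias correction.

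Section 2 describes the estimator and states the theorem. Section 3 gives the counterexamples, which play no part in the proof, and Section 4 has some closing comments. The complete proof is in the Appendix.

## 2. SIR with Nonparametric Imputation

We first fix notation, then put the estimator of ZWZ in matrix form and state its limit distribution.

### 2.1. A brief review

Let
$$\Phi_0=E(\mathbf x),\qquad \Phi_1=E(\mathbf x\mathbf x^{\mathrm T}),\qquad \Phi_2=E\{E(\mathbf x\mid Y)E(\mathbf x^{\mathrm T}\mid Y)\},$$
so that $\boldsymbol\Sigma=\Phi_1-\Phi_0\Phi_0^{\mathrm T}$ and $\mathbf M=\Phi_2-\Phi_0\Phi_0^{\mathrm T}$. Let $\delta_k$ be the indicator that $X_k$ is observed, and put $\boldsymbol\delta=(\delta_1,\ldots,\delta_p)^{\mathrm T}$. The sample consists of $n$ independent copies of $(\mathbf x,\boldsymbol\delta,Y)$, and the *missing at random* (MAR) assumption is
$$\boldsymbol\delta\perp\!\!\!\perp\mathbf x\mid Y.\tag{2.1}$$

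Write $f$ for the density of $Y$. By a *pair* $(Z,D)$ we mean any of
$$(X_k,1),\qquad (X_k,\delta_k),\qquad (X_kX_l,\delta_k\delta_l),\qquad 1\le k,l\le p.$$
For a pair, set
$$R(Y)=E(Z\mid Y),\qquad \pi(Y)=E(D\mid Y),\qquad g=\pi f,\qquad \varepsilon=Z-R(Y).$$
Subscripts $k$ and $kl$ refer to pairs of the second and third kinds.

### 2.2. Nonparametric imputation

We identify a random variable with the vector of its $n$ sample values. Products and quotients of vectors are taken coordinatewise, and $\langle u,v\rangle=n^{-1}\sum_iu_iv_i$. For a kernel $K$ and bandwidth $h$, let $K_h(\cdot)=K(\cdot/h)/h$ and
$$W_{ij}=\frac{K_h(Y_i-Y_j)}{n-1}\quad(i\ne j),\qquad W_{ii}=0.$$
Each pair has a smoothing matrix $S$ and an imputation matrix $J$, given by
$$\widehat g=WD,\qquad S_{ij}=\frac{W_{ij}D_j}{\widehat g_i},\qquad Jv=Dv+(1-D)Sv.$$
Thus $JZ$ keeps the observed values of $Z$ and fills in the others by leave-one-out kernel regression. Let $S_0$ be the smoothing matrix for $D=1$. The estimators (2.4)–(2.7) of ZWZ are exactly
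$$\widehat\Phi_{0,k}=\langle1,J_kX_k\rangle,\qquad \widehat\Phi_{1,kl}=\langle1,J_{kl}(X_kX_l)\rangle,\qquad \widehat\Phi_{2,kl}=\langle\widehat R_k,\widehat R_l\rangle,\tag{2.2}$$
where $\widehat R_k=S_0J_kX_k$. Finally, $\boldsymbol\Sigma_n=\widehat\Phi_1-\widehat\Phi_0\widehat\Phi_0^{\mathrm T}$ and $\mathbf M_n=\widehat\Phi_2-\widehat\Phi_0\widehat\Phi_0^{\mathrm T}$.

### 2.3. Asymptotic properties

As in ZWZ, $f$ is bounded above and away from zero. This can hold only on a support $\mathcal Y$ of finite length, which we take to be a compact interval. We also allow $\mathcal Y$ to be a circle, where the boundary-free treatment of ZWZ is literally valid. A function on $\mathcal Y$ is called *smooth* if its $(d-1)$-th derivative is Lipschitz. The conditions of ZWZ are the following.

(1) $K$ is a symmetric kernel of order $d\ge2$ that vanishes outside $(-1,1)$, and $\int K^2<\infty$.

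(2) $f$, $R_k$, and $g_k$ are smooth.

(3) $h$ is of exact order $n^{-c}$, with $1/(2d)<c<1/2$.

(4) $E(\mathbf x^{\mathrm T}\mathbf x)^2<\infty$.

Their proof also divides by kernel estimates, handles $\delta_k\delta_l$ in the same way as $\delta_k$, and contains no boundary terms. We make these three points explicit.

(5) $\boldsymbol\Sigma$ is nonsingular, each $\pi_{kl}$ is bounded away from zero, and $K$ is bounded below.

(6) $g_{kl}$ is smooth for $k\neq l$.

(7) If $\mathcal Y$ is an interval, then $\kappa(t)=\int_{-1}^tK>0$ for $0\le t\le1$, each $R_{kl}$ is smooth near the end points, and every pair satisfies
$$\int_{\partial_h}\Big|\int_{\mathcal Y}K_h(y-z)\{R(z)-R(y)\}g(z)\,dz\Big|\,dy=o(n^{-1/2}).\tag{2.3}$$
Here $\partial_h$ is the set of points of $\mathcal Y$ within $h$ of an end point.

**Remark 1.** The inner integral in (2.3) is $O(h)$, so (2.3) is automatic when $c>1/4$. For $d=2$ this is the entire range in (3). A nonnegative kernel, such as the Epanechnikov kernel used by ZWZ, also meets the requirements on $K$ in (5) and (7). For any $d$ and $c$, (2.3) holds if the derivatives of $R$ of orders $1,\ldots,d-2$ vanish at the end points, since the inner integral is then $O(h^{d-1})$. Condition (6) follows from (2) if only one predictor can be missing, or if the $\delta_k$ are independent given $Y$.

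Put $\eta_k=\delta_k\varepsilon_k/\pi_k$ and $\eta_{kl}=\delta_k\delta_l\varepsilon_{kl}/\pi_{kl}$. With all functions evaluated at $Y$, define
$$\psi_{0,k}=R_k+\eta_k,\qquad \psi_{1,kl}=R_{kl}+\eta_{kl},\qquad \psi_{2,kl}=R_kR_l+\eta_kR_l+R_k\eta_l.$$

**Theorem 1.** *Suppose that* (2.1) *and Conditions* (1)–(7) *hold. Then*
$$\widehat\Phi_s=\frac1n\sum_{i=1}^n\psi_s(\mathbf x_i,\boldsymbol\delta_i,Y_i)+o_P(n^{-1/2}),\qquad s=0,1,2.\tag{2.4}$$
*Consequently $\sqrt n\{\mathrm{vec}(\boldsymbol\Sigma_n^{-1}\mathbf M_n)-\mathrm{vec}(\boldsymbol\Sigma^{-1}\mathbf M)\}$ converges in distribution to a centered normal vector with covariance matrix $\mathrm{cov}\{\mathrm{vec}(\Psi)\}$, where*
$$\Psi=\boldsymbol\Sigma^{-1}\{(\psi_2-\Gamma)-(\psi_1-\Gamma)\boldsymbol\Sigma^{-1}\mathbf M\},\qquad \Gamma=\psi_0\Phi_0^{\mathrm T}+\Phi_0\psi_0^{\mathrm T}.$$

**Remark 2.** The expansion for $s=0$ goes back to Cheng (1994), and it has the augmented inverse probability form of Robins, Rotnitzky, and Zhao (1994). In the expansion of $\langle\widehat R_k,R_l\rangle$, Lemma A.2 of ZWZ gives $\delta_k\varepsilon_kR_l$ the weight $(3\pi_k-2)/\pi_k$. By (A.7) below, the correct weight is $1/\pi_k$. This affects the limiting covariance but not the normality.

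## 3. Examples

In each example, (2.1) and all but one of Conditions (1)–(7) hold, yet $\sqrt n(\boldsymbol\Sigma_n^{-1}\mathbf M_n-\boldsymbol\Sigma^{-1}\mathbf M)$ is not bounded in probability. Throughout, $Y$ is uniform on $[0,1]$, and we use the notation of the Appendix.

**Example 1.** *Condition* (5) *cannot be deleted: the kernel needs a lower bound.* Let $p=1$, let $X$ be standard normal, independent of $Y$, and never missing, and take $h=n^{-1/3}$. For $n=2^r$ with $r\ge r_0$, choose disjoint symmetric sets $B_n\subset(-1,1)$ of measure $1/(n^2h)$. On $(-1,1)$ let
$$K=a-\sum_n(n-1)h\,\mathbf 1_{B_n},$$
where the constant $a$ makes $\int K=1$. The term indexed by $n$ has integral less than $1/n$ and squared $L^2$ norm less than $h$. For large $r_0$, therefore, $K$ satisfies (1) with $d=2$, and $\kappa>0$.

Fix $n=2^r$. Call $i<j$ a hit if $Y_i\in[1/4,3/4]$ and $(Y_i-Y_j)/h\in B_n$. A given hit has probability $1/(2n^2)$, and two given hits have joint probability at most $n^{-4}$. By Bonferroni's inequality, some hit occurs with probability at least $1/8-o(1)$.

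At a hit, $W_{ij}=-1+O\{1/(nh)\}$. The other terms of $\widehat g_i$ have a sum with conditional mean $1+O(1/n)$ and conditional variance $O\{1/(nh)\}$. By Chebyshev's inequality, with probability at least $1/10$ there is a hit with $|\widehat g_i|\le C(nh)^{-1/2}$. Given the responses, $\widehat R(Y_i)$ is then either undefined or normal with variance at least $nh/C$. So, with probability bounded away from zero, $\mathbf M_n$ is undefined or exceeds $h/C$. But $\mathbf M=0$, $\boldsymbol\Sigma_n\to1$, and $\sqrt n\,h\to\infty$.

**Example 2.** *Condition* (6) *cannot be deleted.* Take $K=1/2$ on $(-1,1)$, $h=n^{-1/3}$, and $s=\mathrm{sign}(Y-1/2)$. Given $Y$, let $(X_1,X_2)$ be normal with mean $(Y,0)$, unit variances, and covariance $s/2$. Let $\pi_1=\pi_2=1/2$ and $\pi_{12}=1/4+s/8$.

Lemma A.1, Lemma A.2(b)–(d), and (A.5) use the smoothness of $g$ only through (A.2), which is obvious here. Applying them with $m=R_{12}=s/2$ gives $\widehat\Phi_{1,12}=\beta+O_P(n^{-1/2})$.

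At distance $th$ from $1/2$, with $0<t<1$, a fraction $q=(1-t)/2$ of the window lies across the jump. There $m_h-m$ equals $3q/(1+2q)\ge q$ on the left and $-q/(3-2q)\ge-q$ on the right. Elsewhere it is zero. Hence
$$\beta\ge h\Big(\frac78-\frac58\Big)\int_0^1q\,dt=\frac h{16}.$$
The remaining moment estimators are root-$n$ consistent. The $(2,1)$ entry of $\boldsymbol\Sigma_n^{-1}\mathbf M_n$ is therefore $-\beta\{1+o_P(1)\}/13$, while that of $\boldsymbol\Sigma^{-1}\mathbf M$ is zero.

**Example 3.** *Condition* (7) *cannot be deleted, even for polynomial conditional moments.* Let $X=Y$ be never missing. Take the fourth-order kernel $K(u)=(9-15u^2)/8$ and $h=n^{-1/5}$. Then
$$\kappa(t)=\frac{(1+t)(4+5t-5t^2)}8,\qquad \int_t^1uK(u)\,du=\frac{3(1-t^2)(1-5t^2)}{32}.$$
With $e=S_0Y-Y$, we have $\mathbf M_n-\boldsymbol\Sigma_n=2\langle Y,e\rangle+\|e\|_2^2$. The proof of Lemma A.2(a) and (A.1) give $\|e-b/g_h\|_2=O_P(\sqrt{h/n})$. Here $b$ is $O(h)$, vanishes off $\partial_h$, and satisfies $b(1-th)=-h\int_t^1uK(u)\,du$. It follows that $\mathbf M_n-\boldsymbol\Sigma_n=-2Bh^2+o_P(n^{-1/2})$, where
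$$B=\frac34\int_0^1\frac{(1-t)(1-5t^2)}{4+5t(1-t)}\,dt=\frac38\int_0^1\frac{1-5t(1-t)}{4+5t(1-t)}\,dt\ge\frac38\cdot\frac1{29}.$$
The second equality comes from averaging over $t$ and $1-t$, and the inequality is Jensen's. Thus $\sqrt n(\boldsymbol\Sigma_n^{-1}\mathbf M_n-1)\to-\infty$ in probability, although $\boldsymbol\Sigma^{-1}\mathbf M=1$.

**Example 4.** *The second moments need a condition at the end points, even for $d=2$.* Take $K$ and $h$ as in Example 2, $p=1$, and $\pi_1=1/2$. Given $Y$, let $X$ be normal with mean $Y$ and variance $m(Y)=\log(1/Y)$. By (A.5), $\boldsymbol\Sigma_n=\boldsymbol\Sigma+\beta+O_P(n^{-1/2})$. Fubini's theorem gives
$$\beta=\frac h2\int_0^2\log\Big(\frac1{th}\Big)\,\omega(t)\,dt+O(h^2),\qquad \omega(t)=\log\frac2{\max(1,t)}+\frac t2-1.$$
The function $\omega$ integrates to zero and changes sign once, from negative to positive. The integral is therefore a negative constant, and $\sqrt n\,\beta\to-\infty$. Meanwhile $\mathbf M_n=1/12+O_P(n^{-1/2})$.

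## 4. A Brief Discussion

The proof shows why smoothing twice costs nothing to first order. Acting on a function of $Y$, the transpose of the outer smoother is asymptotically the identity, and the transpose of the imputation matrix is asymptotically multiplication by $\delta_k/\pi_k$. The influence function is obtained by composing the two.

The examples show that each of Conditions (5)–(7) is needed in some form. We do not claim that they are the weakest possible. We have also not treated Theorem 2 of ZWZ, which concerns a different, parametric imputation estimator.

## Appendix

Three lemmas precede the proof of the theorem. Lemma A.3 can be skipped if the $R_{kl}$ are smooth on all of $\mathcal Y$.

Let $\|v\|_q=(n^{-1}\sum_i|v_i|^q)^{1/q}$ for $q=1,2$, and $\|v\|_\infty=\max_i|v_i|$. The letter $C$ denotes positive constants. Functions on an interval $\mathcal Y$ are extended by zero. We use the standard fact that $K_h*\phi\to\phi$ in $L^q$ whenever $\phi\in L^q$, $q=1,2$ (Folland (1999, Theorem 8.14)). By (3), $nh^2\to\infty$, and $h^d$, $1/(nh)$, and $\sqrt{h/n}$ are all $o(n^{-1/2})$.

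Fix a pair $(Z,D)$, and let $\mathcal F$ be the $\sigma$-field generated by all the $(Y_i,\boldsymbol\delta_i)$. By (2.1), given $\mathcal F$ the $\varepsilon_i$ are independent and centered, with variances $\sigma^2(Y_i)$. By (4), $E\sigma^2(Y)<\infty$.

We have $EK_h^2(y-Y)\le C/h$ for all $y$. Hence, if $\phi_{ij}=\phi(Y_i,Y_j,\boldsymbol\delta_j)$ satisfies $|\phi_{ij}|\le a$ whenever $|Y_i-Y_j|<h$, then
$$\mathrm{var}\Big(\sum_jW_{ij}\phi_{ij}\,\Big|\,Y_i\Big)\le\frac{Ca^2}{nh}.\tag{A.1}$$
Put $g_h=K_h*g$. Since $g$ is Lipschitz, $g_h(y)=g(y)\int_{\mathcal Y}K_h(y-z)\,dz+O(h)$, and the integral is either $1$ or a value of $\kappa$ on $[0,1]$. So there is a $\gamma\in(0,1)$ such that, for large $n$,
$$g_h\ge4\gamma\quad\text{on }\mathcal Y.\tag{A.2}$$

**Lemma A.1.** *With probability tending to one, $\min_i\widehat g_i\ge\gamma$, and $S$, $J$, and their transposes have operator norm at most $C$ for $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|_\infty$.*

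**Proof of Lemma A.1.** We use the inequality of Bennett (1962) in the following form. If the $\xi_r\le1$ are independent and $\sum E\xi_r^2\le v$, then for all $\lambda,t>0$,
$$P\Big\{\sum(\xi_r-E\xi_r)\ge t\Big\}\le\exp\{v(e^\lambda-1-\lambda)-\lambda t\}.\tag{A.3}$$

Choose $L>0$ with $K\ge-L$. Fix $i\ne j$ and condition on $Y_i$. By (A.2), $\sum_{r\ne i,j}W_{ir}D_r$ has mean at least $3\gamma$. Apply (A.3) to $\xi_r=-K\{(Y_i-Y_r)/h\}D_r/L$, with $v=Cnh$, $t=\gamma(n-1)h/L$, and a small fixed $\lambda$. Outside an event of probability $n^2e^{-nh/C}\to0$, the sum is then at least $2\gamma$ for all $i\neq j$. Since $W_{ij}\ge-\gamma/2$ for large $n$, we obtain $\widehat g_i\ge\gamma+|W_{ij}|D_j$. Therefore
$$|S_{ij}|\le\zeta_{ij}/\gamma,\qquad\text{where }\zeta_{ij}=\zeta_{ji}=\min(1,|W_{ij}|).$$

Given $Y_i$, the sum $\sum_j\zeta_{ij}$ has mean at most $C$. Apply (A.3) with $v=C/(nh)$, $t=2$, and $e^\lambda=nh$ to get
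$$P\Big(\max_i\sum_j\zeta_{ij}>C+2\Big)\le\frac{Cn}{(nh)^2}\to0.$$
Thus the absolute row and column sums of $S$, and hence those of $J$, are bounded. This gives the bounds for $\|\cdot\|_\infty$ and $\|\cdot\|_1$. The Cauchy–Schwarz inequality then gives the bound for $\|\cdot\|_2$. $\square$

From now on we work on the event of Lemma A.1. For $\mathcal F$-measurable vectors, write $u\approx v$ if
$$\|u-v\|_\infty=O_P(1)\quad\text{and}\quad\|u-v\|_1=o_P(1).$$
This relation is transitive, and by Lemma A.1 it is preserved by $J^{\mathrm T}$.

**Lemma A.2.** *Let $A$ be a bounded function of $(Y,\boldsymbol\delta)$. Let $m$ be a smooth function that equals $R$ near the end points of $\mathcal Y$, if there are any. Then*

(a) $\|Sm-m\|_1+\|Sm-m\|_2^2=o_P(n^{-1/2})$;

(b) $\|S(A\varepsilon)\|_2^2=o_P(n^{-1/2})$;

(c) $S^{\mathrm T}A\approx D\,E(A\mid Y)/\pi$;

(d) *if $u\approx v$, then* $\langle u-v,\varepsilon\rangle=o_P(n^{-1/2})$.

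**Proof of Lemma A.2.** (a) We have $Sm-m=N/\widehat g$, where
$$N_i=\sum_jW_{ij}D_j\{m(Y_j)-m(Y_i)\}.$$
By (A.1) with $a=Ch$, the conditional variance of $N_i$ given $Y_i$ is at most $Ch/n$. Its conditional mean is $b(Y_i)$, where
$$b(y)=\int_{\mathcal Y}K_h(y-z)\{m(z)-m(y)\}g(z)\,dz.$$
The function $b$ is uniformly bounded. Off $\partial_h$ it is $O(h^d)$, by Taylor's theorem and the order of $K$. Together with (2.3), this gives $E|b(Y)|+Eb^2(Y)=o(n^{-1/2})$. Hence $E|N_i|+EN_i^2=o(n^{-1/2})$, and (a) follows from $\widehat g\ge\gamma$.

(b) Coordinatewise, $|S(A\varepsilon)|\le|W(DA\varepsilon)|/\gamma$. Cross terms vanish on conditioning on $\mathcal F$, so
$$E\|W(DA\varepsilon)\|_2^2\le\frac CnE\{K_h^2(Y_1-Y_2)\sigma^2(Y_2)\}\le\frac C{nh}.$$

(c) For any bounded function $B$ of $(Y,\boldsymbol\delta)$, (A.1) and the $L^1$ convergence of convolutions give
$$\|WB-f\,E(B\mid Y)\|_1=o_P(1).\tag{A.4}$$
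Because $W$ is symmetric, we have the exact identity
$$S^{\mathrm T}A=D\,W(A/g)+S^{\mathrm T}\{A(1-\widehat g/g)\}.$$
By (A.4) with $B=A/g$, the first term is within $o_P(1)$ of $D\,E(A\mid Y)/\pi$ in $\|\cdot\|_1$. By (A.4) with $B=D$ and Lemma A.1, the second term is $o_P(1)$ in $\|\cdot\|_1$. Lemma A.1 also bounds $\|S^{\mathrm T}A\|_\infty$.

(d) Put $\Delta=u-v$. For every $t>0$,
$$E(n\langle\Delta,\varepsilon\rangle^2\mid\mathcal F)=\langle\Delta^2,\sigma^2\rangle\le t\|\Delta\|_\infty\|\Delta\|_1+\|\Delta\|_\infty^2\,\|\sigma^2\mathbf 1(\sigma^2>t)\|_1.$$
The first term is $o_P(1)$. The mean of the last norm does not depend on $n$ and tends to zero as $t\to\infty$. So the left side is $o_P(1)$, and the conditional Chebyshev inequality proves (d). $\square$

The next lemma deals with rough second moments. Its variance calculation is of the kind used by Powell, Stock, and Stoker (1989). Moving the convolution onto the smooth factor is also a known device; see Newey, Hsieh, and Robins (2004).

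**Lemma A.3.** *Let $m\in L^2(\mathcal Y)$, and put $m_h=\{K_h*(gm)\}/g_h$ on $\mathcal Y$. Then*
$$\langle1-D,Sm-m\rangle=\beta+o_P(n^{-1/2}),\qquad\beta=\int_{\mathcal Y}(f-g)(m_h-m).\tag{A.5}$$
*If $m$ vanishes near the end points of $\mathcal Y$, or there are none, then $\beta=O(h^d)$.*

**Proof of Lemma A.3.** Both $K_h*(gm)$ and $g_hm$ tend to $gm$ in $L^2$, so $m_h\to m$ in $L^2$ by (A.2). Thus $\langle1-D,m_h-m\rangle$ has mean $\beta$ and variance $o(1/n)$.

Next, $Sm-m_h=N/\widehat g$, where now $N_i=\sum_jW_{ij}D_j\{m(Y_j)-m_h(Y_i)\}$. The summands are independent and centered given $Y_i$, so $EN_i^2\le C/(nh)$. By (A.1), $E\|\widehat g-g_h\|_2^2\le C/(nh)$ as well. The Cauchy–Schwarz inequality gives $\langle1-D,Sm-m_h\rangle=U+O_P\{1/(nh)\}$, where
$$U=\frac1{n(n-1)}\sum_{i\ne j}\phi_{ij},\qquad\phi_{ij}=\frac{(1-D_i)D_jK_h(Y_i-Y_j)\{m(Y_j)-m_h(Y_i)\}}{g_h(Y_i)}.$$
Since $E(\phi_{ij}\mid Y_i,D_i)=0$, we have $E(\phi_{ij}\phi_{i'j'})=0$ unless $j'=j$ or $(i',j')=(j,i)$. Using Minkowski's integral inequality in the second step,
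$$nEU^2\le E\big[\{E(\phi_{12}\mid Y_2,D_2)\}^2\big]+\frac{2E\phi_{12}^2}{n-1}\le C\sup_{|t|\le h}\|m-m_h(\cdot+t)\|_{L^2}^2+\frac C{nh}.$$
The right side tends to zero because $m_h\to m$ and translation is continuous in $L^2$. This proves (A.5).

For the last claim, note that $w=(f-g)/g$ is smooth. For large $n$, both $m$ and $m_h$ vanish on $\partial_h$. Off $\partial_h$, we have $g_h=g+O(h^d)$ and $K_h*w=w+O(h^d)$. By the symmetry of $K$,
$$\beta=\int wg_h(m_h-m)+O(h^d)=\int m\,\{g\,(K_h*w)-wg_h\}+O(h^d)=O(h^d).\qquad\square$$

**Proof of Theorem 1.** For any bounded function $a$ of $Y$, Lemma A.2(c) gives
$$S_0^{\mathrm T}a\approx a,\qquad J^{\mathrm T}a=Da+S^{\mathrm T}\{(1-D)a\}\approx Da+\frac{D(1-\pi)a}{\pi}=\frac{Da}\pi.\tag{A.6}$$

*Step 1: $\widehat\Phi_0$ and $\widehat\Phi_1$.* For any pair,
$$\langle1,JZ\rangle=\langle1,R\rangle+\langle1-D,SR-R\rangle+\langle J^{\mathrm T}1,\varepsilon\rangle.$$
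If $R$ is smooth, the middle term is $o_P(n^{-1/2})$ by Lemma A.2(a). Otherwise, use a cutoff function to write $R=m_1+m_2$, where $m_1$ is smooth and $m_2\in L^2$ vanishes near the end points (on a circle, take $m_1=0$). Lemmas A.2(a) and A.3 then give the same bound.

By (A.6) and Lemma A.2(d), the last term is $\langle1,D\varepsilon/\pi\rangle+o_P(n^{-1/2})$. This proves (2.4) for $s=0,1$.

*Step 2: $\widehat\Phi_2$.* Write $\widehat R_k-R_k=e_k+S_0J_k\varepsilon_k$, where
$$e_k=(S_0R_k-R_k)+S_0\{(1-\delta_k)(S_kR_k-R_k)\},$$
$$S_0J_k\varepsilon_k=S_0(\delta_k\varepsilon_k)+S_0\{(1-\delta_k)S_k\varepsilon_k\}.$$
By Lemma A.1 and Lemma A.2(a) and (b), both $\|e_k\|_1$ and $\|\widehat R_k-R_k\|_2^2$ are $o_P(n^{-1/2})$. By (A.6),
$$J_k^{\mathrm T}S_0^{\mathrm T}R_l\approx J_k^{\mathrm T}R_l\approx\delta_kR_l/\pi_k.$$
Since $R_l$ is bounded, Lemma A.2(d) yields
$$\langle\widehat R_k-R_k,R_l\rangle=\langle e_k,R_l\rangle+\langle\varepsilon_k,J_k^{\mathrm T}S_0^{\mathrm T}R_l\rangle=\langle\eta_k,R_l\rangle+o_P(n^{-1/2}).\tag{A.7}$$
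Now expand
$$\langle\widehat R_k,\widehat R_l\rangle=\langle R_k,R_l\rangle+\langle\widehat R_k-R_k,R_l\rangle+\langle R_k,\widehat R_l-R_l\rangle+\langle\widehat R_k-R_k,\widehat R_l-R_l\rangle.$$
The last term is $o_P(n^{-1/2})$ by the Cauchy–Schwarz inequality. Applying (A.7) to the two middle terms proves (2.4) for $s=2$.

*Step 3: the limit.* Each $\psi_s$ has mean $\Phi_s$ by (2.1), and finite variance by (4) and (5). The central limit theorem therefore applies jointly to the three averages in (2.4). The map
$$(\Phi_0,\Phi_1,\Phi_2)\mapsto(\Phi_1-\Phi_0\Phi_0^{\mathrm T})^{-1}(\Phi_2-\Phi_0\Phi_0^{\mathrm T})$$
is differentiable at the true value, and its derivative sends $(\psi_0,\psi_1,\psi_2)$ to $\Psi$. The delta method gives the stated limit. $\square$
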